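# Horizon-Free Predictive Error for No-Regret Bellman Residual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a learner can predict long-term rewards while having no regret on the Bellman error. Existing worst-case guarantees lose a factor of order $(1-\gamma)^{-2}$ against the best predictor in hindsight, where $\gamma$ is the discount. We show that the optimal factor for learners with memory is exactly $1+\gamma^2$. It is attained on arbitrary sequences by a deterministic, perfectly stable algorithm with no step-size and linear cost per step. We then characterize the factors that can be achieved together for any finite family of time-invariant quadratic error criteria. We also give a single learner that is within $4/(4-\gamma^2)<4/3$ of the best predictor for the prediction error, every multi-step Bellman error and every $\lambda$-return error at once. This constant is optimal too.

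## 1 INTRODUCTION

Policy evaluation asks a learner to predict the discounted sum of future rewards. Since that sum is never observed in full, many algorithms work instead on making consecutive predictions agree. The *Residual Gradient* (`RG`) method of Baird (1995) does so by descending the *Bellman Error* (`BE`). Its use rests on the expectation that consistent predictions will also have small *Prediction Error* (`PE`).

Schapire and Warmuth (1996) began the study of `PE` on arbitrary sequences. Their variant of `TD`(1) asymptotically matches the best linear predictor in `PE`, but it is not a no-regret algorithm for `BE`. Li (2008) bounded both errors for `TD`(0) and `RG`. Sun and Bagnell (2015) proved that every stable algorithm with no regret on `BE` has `PE` within a factor $2(1+\gamma)^2/(1-\gamma)^2$ of the best in its class, and they later treated mirror descent on the temporal difference loss (Sun and Bagnell, 2016). At $\gamma=0.99$ this factor exceeds $79{,}000$. To our knowledge, every guarantee for a no-regret `BE` algorithm has this order. Horizon-dependent factors also arise when a fixed predictor is fitted to sampled transitions (Scherrer, 2010; Mou et al., 2020).

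We ask how much of this factor is forced by the demand for consistency. That is, what is the smallest factor that *any* stable no-regret `BE` algorithm can guarantee? The answer is $1+\gamma^2$, which is less than two for every discount. The proof starts from an identity: the Bellman error of a sequence of predictions is, up to scale and boundary terms, the prediction error of a second sequence, and each sequence can be computed online from the other. The same approach tells us exactly which factors are compatible when consistency is required at many lags.

Our algorithms combine *defensive forecasting* (Vovk et al., 2005; Vovk, 2006) with eligibility traces (Sutton, 1988). Using one forecast for many losses is the idea of omniprediction (Gopalan et al., 2022). Our identity is related to the equivalence between correlated Bellman residuals and Monte Carlo regression in Engel et al. (2005), and to completing the square in linear-quadratic control (e.g., Foster and Simchowitz, 2020). Sec. 5 uses the geometric mean from Szegő's prediction theory (Grenander and Szegő, 1958) and a filter identity familiar from Hansen and Sargent (1980). Our contribution is the exact simultaneous guarantees on arbitrary sequences.

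Our learner is improper: its prediction depends on the past as well as on the current observation. This freedom is necessary, and we measure what it buys.

| Stable no-regret `BE` algorithm | Best factor for `PE` |
|---|---|
| Predictors lie in the comparison class | at least $\big(\frac{1+\gamma^2}{1-\gamma^2}\big)^2$ (Theorem 2.1) |
| Improper, cannot use the latest reward | $\frac1{1-\gamma^2}$ (Theorem 4.3) |
| Improper, can use the latest reward | $1+\gamma^2$ (Theorem 3.3) |

## 2 PRELIMINARIES

### 2.1 PROBLEM SETTING

Fix $0<\gamma<1$, and write $H=1/(1-\gamma)$ and $\theta=1-\gamma^2$. A *stream* is an arbitrary bounded sequence of observations $\mathbf x_t\in\mathbb R^n$ and rewards $r_t$, $t\ge0$. We rescale so that $|\mathbf x_t|\le1$ and $|r_t|\le1-\gamma$, where $|\cdot|$ is the Euclidean norm. The long-term reward $v_t=\sum_{k\ge0}\gamma^kr_{t+k}$ then lies in $[-1,1]$.

A learner outputs $y_t$ after seeing $\mathbf x_0,\dots,\mathbf x_t$ and $r_0,\dots,r_{t-1}$. As in Sun and Bagnell (2015), its predictions are uniformly bounded. For $t<0$ we set all observations, rewards and predictions to zero, so that $v_t=r_t+\gamma v_{t+1}$ for every integer $t$.

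For scalar sequences let $\langle a,b\rangle=\sum_{t=0}^Ta_tb_t$ and $\|a\|^2=\langle a,a\rangle$. With $e=y-v$, define

$$\mathtt{PE}(y)=\|e\|^2,\qquad \mathtt{BE}(y)=\sum_{t=0}^{T-1}(y_t-r_t-\gamma y_{t+1})^2=\sum_{t=0}^{T-1}(e_t-\gamma e_{t+1})^2 .$$

We write $\mathtt{PE}(\mathbf w)$ and $\mathtt{BE}(\mathbf w)$ for the errors of the sequence $y^*_t=\mathbf w\cdot\mathbf x_t$, and put $e^*=y^*-v$. Sec. 4.2 treats nonlinear classes.

### 2.2 NO-REGRET ONLINE LEARNING

A learner has *no regret on* `BE` if, for every stream and every $\mathbf w$,

$$\mathtt{BE}(y)\le\mathtt{BE}(\mathbf w)+o(T).\tag{1}$$

It has *factor $C$* if, for every stream and every $\mathbf w$,

$$\mathtt{PE}(y)\le C\cdot\mathtt{PE}(\mathbf w)+o(T).\tag{2}$$

The best $\mathbf w$ may differ between the two inequalities. Our algorithms are deterministic. Our lower bounds also cover randomized learners, with errors averaged over their random choices. All errors are uniformly $O(T)$, so Fatou's lemma lets us average Eqs. 1 and 2 over a random stream.

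### 2.3 ONLINE STABILITY

An algorithm in the sense of Sun and Bagnell (2015) chooses a function $f_t$ at step $t$ and pays $(f_t(\mathbf x_t)-r_t-\gamma f_t(\mathbf x_{t+1}))^2$. It is *online stable* if

$$\sum_{t<T}\big(f_t(\mathbf x_{t+1})-f_{t+1}(\mathbf x_{t+1})\big)^2=o(T).\tag{3}$$

For such an algorithm put $y_t=f_t(\mathbf x_t)$. By Cauchy–Schwarz its total loss is $\mathtt{BE}(y)+o(T)$, so our lower bounds apply to it.

Conversely, take any deterministic learner and append $r_{t-1}$ and the parity of $t$ to the observation $\mathbf x_t$. Let $f_t$ return $y_t$ on observations of the current parity. On any other observation, let it return what the learner would predict next. Every term of Eq. 3 is then zero, and the total loss is exactly $\mathtt{BE}(y)$. Our upper bounds therefore give perfectly stable algorithms.

If the $f_t$ must belong to the comparison class, the squared horizon cannot be avoided. A two-state example, in the spirit of Scherrer (2010), shows this.

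**Theorem 2.1** *A stable no-regret algorithm with linear predictors $f_t(x)=w_tx$ has factor at least $\big(\frac{1+\gamma^2}{1-\gamma^2}\big)^2$.*

**Proof** Let $(x_t,r_t,v_t)$ equal $\frac12(1,0,\gamma)$ at even steps and $\frac12(\gamma,\theta,1)$ at odd steps. The loss of $w$ is $\theta^2w^2/4$ at even steps and $\theta^2/4$ at odd steps. No regret against $w=0$ gives $\sum_{t\text{ even}}w_t^2=o(T)$, and stability extends this to odd steps. The average `PE` per pair of steps therefore tends to $(1+\gamma^2)/4$. The weight $2\gamma/(1+\gamma^2)$ pays $\theta^2/(4(1+\gamma^2))$ per pair. ∎

## 3 THE OPTIMAL FACTOR FOR LONG-TERM REWARD PREDICTION

In this section we build the predictions $y_t$ from auxiliary forecasts $u_t$ by the rule

$$y_t=\gamma(y_{t-1}-r_{t-1})+\theta u_t.\tag{4}$$

The rule puts weight $1-\gamma^2$ on $u_t$. It puts weight $\gamma^2$ on $(y_{t-1}-r_{t-1})/\gamma$, the value that would make the last Bellman error vanish. Every sequence $y$ arises from exactly one $u$, which we call its *lift*. We write $\xi=u-v$.

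Two lemmas prepare the main theorem.

**Lemma 3.1** *If $u$ is the lift of $y$, then*

$$\theta^2\,\mathtt{PE}(u)=\mathtt{BE}(y)+\gamma^2y_0^2+\theta(e_T^2-\gamma^2v_0^2),\tag{5}$$

$$\mathtt{PE}(y)\le(1+\gamma^2)\,\mathtt{PE}(u)+2\langle\xi,y-u\rangle+H.\tag{6}$$

**Proof** Substituting $r_{t-1}=v_{t-1}-\gamma v_t$ into Eq. 4 gives $\theta\xi_t=e_t-\gamma e_{t-1}$. Now sum

$$(e_t-\gamma e_{t-1})^2=(e_{t-1}-\gamma e_t)^2+\theta(e_t^2-e_{t-1}^2)$$

over $0\le t\le T$. Since $e_{-1}=-\gamma v_0$ and $e_{-1}-\gamma e_0=-\gamma y_0$, we obtain Eq. 5.

Squaring $\gamma e_{t-1}=e_t-\theta\xi_t$ and summing gives

$$\theta\|e\|^2\le2\theta\langle\xi,e\rangle-\theta^2\|\xi\|^2+1.\tag{7}$$

Divide by $\theta$ and use $e=\xi+(y-u)$, $2-\theta=1+\gamma^2$ and $1/\theta\le H$. ∎

By Eq. 5, no regret on `BE` means that $u$ competes in `PE` with the lifts of the comparators. By Eq. 6, we also want $\xi$ to be nearly orthogonal to $y-u$. The next lemma enforces such orthogonality, although $\xi$ is never observed and $y_t-u_t$ depends on the forecast being chosen.

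**Lemma 3.2** *At each step let $\phi_t(\cdot)$ be a continuous map from $[-1,1]$ to a fixed Hilbert space, known to the learner at that step. The learner can choose $u_t\in[-1,1]$ so that, with $\phi_t=\phi_t(u_t)$, $\tau_t=\gamma\tau_{t-1}+\phi_t$ and $\tau_{-1}=0$, for every $T$,*

$$\Big|\sum_{t=0}^T\xi_t\phi_t\Big|^2\le\sum_{t=0}^T\xi_t^2\big(|\tau_t|^2-\gamma^2|\tau_{t-1}|^2\big).\tag{8}$$

**Proof** Let $S_t=\sum_{s=0}^t\xi_s\phi_s$ and

$$U_t=\sum_{s=0}^{t-1}(u_s-r_s-\gamma u_{s+1})\,\tau_s .$$

The coefficient of $\tau_s$ equals $\xi_s-\gamma\xi_{s+1}$, so summation by parts gives $S_{t-1}=U_t+\gamma\xi_t\tau_{t-1}$.

At step $t$, the quantity $p(u_t)=U_t\cdot\phi_t$ is a known continuous function of $u_t$. Choose $u_t=1$ if $p(1)\le0$. Otherwise choose $u_t=-1$ if $p(-1)\ge0$. In the remaining case $p$ has a root in $(-1,1)$, and we choose it. We call this the *root rule*. Since $v_t\in[-1,1]$, it ensures $\xi_t\,p(u_t)\le0$. Hence

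$$|S_t|^2-|S_{t-1}|^2=2\xi_t\,S_{t-1}\cdot\phi_t+\xi_t^2|\phi_t|^2\le\xi_t^2\big(2\gamma\,\tau_{t-1}\cdot\phi_t+|\phi_t|^2\big).$$

The last bracket is $|\tau_t|^2-\gamma^2|\tau_{t-1}|^2$. Summing gives Eq. 8. ∎

If $|\phi_t|\le\Phi$ for all $t$, that bracket is at most $\Phi^2(1+2\gamma H)\le2H\Phi^2$.

Our algorithm applies the root rule to

$$\phi_t=\big(\mathbf x_t,\ \sqrt H(\mathbf x_t-\gamma\mathbf x_{t-1}),\ Hr_{t-1},\ u_t,\ y_t\big),\tag{9}$$

where $y_t$ is given by Eq. 4, and it predicts $y_t$.

**Theorem 3.3** *For every stream, every $T$ and every $\mathbf w$, with $W=|\mathbf w|$, this algorithm satisfies*

$$\sqrt{\mathtt{BE}(y)}\le\sqrt{\mathtt{BE}(\mathbf w)}+7(W+2),\tag{10}$$

$$\sqrt{\mathtt{PE}(y)}\le\sqrt{(1+\gamma^2)\,\mathtt{PE}(\mathbf w)}+8(W+2)\sqrt H.\tag{11}$$

*It therefore has no regret on* `BE` *and factor $1+\gamma^2$. No learner with no regret on* `BE` *has a smaller factor, even when $n=1$ and the only comparators are $w=0$ and $w=1$.*

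**Proof** *Upper bounds.* Induction on Eq. 4 gives $|y_t|\le3$. The bracket in Eq. 8 is additive over the five blocks of Eq. 9. The trace of the second block telescopes to $\sqrt H\mathbf x_t$, so this block contributes at most $H$. The other blocks have total squared norm at most $12$ and contribute at most $24H$. Thus $|S_T|\le5\sqrt H\|\xi\|$.

Suppose a sequence $u'$ satisfies $u_t-u'_t=\mathbf h\cdot\phi_t$ for a fixed vector $\mathbf h$. Then $\|\xi\|^2=\langle\xi,u'-v\rangle+\mathbf h\cdot S_T$, and therefore

$$\|\xi\|\le\|u'-v\|+5\sqrt H|\mathbf h|.\tag{12}$$

First let $u'$ be the lift of $y^*$. Then $\theta\mathbf h=(0,-\mathbf w/\sqrt H,-\gamma/H,\theta,0)$. Since $\theta\le2/H$, we have $\theta\sqrt H|\mathbf h|\le W+\sqrt5$. Applying Eq. 5 to $y$ and to $y^*$ gives

$$\sqrt{\mathtt{BE}(y)}\le\theta\|\xi\|+1,\qquad\theta\|u'-v\|\le\sqrt{\mathtt{BE}(\mathbf w)}+2W+1.$$

Together with Eq. 12 these yield Eq. 10, because $2+5\sqrt5<14$.

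Next let $u'=y^*$, so that $\mathbf h=(-\mathbf w,0,0,1,0)$. Eq. 12 gives $\|\xi\|\le\|e^*\|+5\sqrt H(W+1)$. Also $\langle\xi,y-u\rangle\le\sqrt2\,|S_T|$. By Eq. 6,

$$\mathtt{PE}(y)\le(1+\gamma^2)\|\xi\|^2+10\sqrt{2H}\,\|\xi\|+H\le\Big(\sqrt{1+\gamma^2}\,\|\xi\|+5\sqrt{2H}\Big)^2,$$

and Eq. 11 follows.

*Lower bound.* Let the rewards be independent and uniform on $\{\pm\sigma\}$, where $\sigma=1-\gamma$. Let $x_t=\gamma(x_{t-1}-r_{t-1})$, so that $|x_t|\le\gamma$. The comparator $w=1$ predicts $x_t$ and has lift zero.

Let $y$ be any learner and $u$ its lift. Since $v_t$ has mean zero and is independent of $u_t$, Eq. 5 gives

$$\mathbb E[\mathtt{BE}(y)-\mathtt{BE}(1)]=\theta^2\,\mathbb E\|u\|^2+O(1).$$

No regret therefore forces $\mathbb E\|u\|^2=o(T)$. From $(y-x)_t=\gamma(y-x)_{t-1}+\theta u_t$ we get $\|y-x\|\le(1+\gamma)\|u\|$. Hence $\mathbb E\,\mathtt{PE}(y)=\mathbb E\,\mathtt{PE}(1)+o(T)$.

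Finally, $x_t$ and $v_t$ are independent, $\mathbb Ev_t^2=\sigma^2/\theta$, and $\mathbb Ex_t^2\to\gamma^2\sigma^2/\theta$. It follows that $\mathbb E\,\mathtt{PE}(y)=(1+\gamma^2)\,\mathbb E\,\mathtt{PE}(0)+o(T)$, where $\mathbb E\,\mathtt{PE}(0)$ grows linearly in $T$. ∎

The lower bound uses a Markov reward process whose law the learner may know. Adversarial streams thus do not increase the optimal factor.

## 4 ALGORITHMS

The algorithm of Sec. 3 needs neither $T$ nor a bound on $|\mathbf w|$. Both $U_t$ and $\phi_t$ are affine in $u_t$, so each step solves one quadratic equation and updates two vectors. Its time and memory per step are $O(n)$, as for `RG`. We now give three variants.

### 4.1 A SECOND-ORDER VARIANT

Sun and Bagnell (2015) obtain logarithmic `BE` regret from the Online Newton Step. That rate is compatible with the optimal factor. Keep Eqs. 4 and 9, let $A_t=I+\sum_{s=0}^t\phi_s\phi_s^\top$, and apply the root rule to $p(u_t)=U_t^\top A_t^{-1}\phi_t$.

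**Theorem 4.1** *For $T\ge2$, this algorithm satisfies $\mathtt{BE}(y)\le\mathtt{BE}(\mathbf w)+O(W^2+n\log T)$, with an absolute constant. It has factor $1+\gamma^2$.*

**Proof** Put $\nu_t^2=\phi_t^\top A_t^{-1}\phi_t$. Since $A_t$ increases, $|\phi_s^\top A_t^{-1}\phi_t|\le\nu_s\nu_t$ for $s\le t$. Repeating the proof of Lemma 3.2 in the decreasing norms $A_t^{-1}$, with $\xi_t^2\le4$, gives

$$\Delta:=S_T^\top A_T^{-1}S_T\le4\sum_{s,t=0}^T\gamma^{|t-s|}\nu_s\nu_t\le8H\sum_{t=0}^T\nu_t^2\le8H\log\det A_T .$$

The last step is the usual determinant bound, from $\nu_t^2=1-\det A_{t-1}/\det A_t$. Thus $\Delta=O(Hn\log(HT))$.

In place of Eq. 12 we now have

$$\mathtt{PE}(u)-\mathtt{PE}(u')=2\,\mathbf h\cdot S_T-\mathbf h^\top A_T\mathbf h+|\mathbf h|^2\le\Delta+|\mathbf h|^2 .$$

Taking $u'$ to be the lift of $y^*$ and using Eq. 5 and $\theta\le2/H$ proves the regret bound. For the factor, take $u'=y^*$ and use Eq. 6. By Cauchy–Schwarz in the norm $A_T$, the cross term satisfies $\langle\xi,y-u\rangle\le\sqrt{\Delta(2+\|y-u\|^2)}=o(T)$. ∎

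### 4.2 GENERAL FUNCTION CLASSES

**Corollary 4.2** *Let $\mathcal F$ be any class of bounded predictors. Suppose one learner has no regret on* `PE` *and another has no regret on* `BE` *against $\mathcal F$. Then a single learner has no regret on* `BE` *and factor $1+\gamma^2$ against $\mathcal F$.*

**Proof** Use the rescaled pair of their predictions as $\mathbf x_t\in\mathbb R^2$. Apply Theorem 3.3 with $\mathbf w$ along each coordinate axis. ∎

Any stable no-regret algorithm of Sun and Bagnell (2015) can serve as the second learner. The first can be built from an online regression algorithm for $\mathcal F$ by truncating the long-term rewards and using the delayed-feedback reduction of Weinberger and Ordentlich (2002).

### 4.3 LEARNING WITHOUT THE LATEST REWARD

Suppose the reward may not be appended to the observation. A stable algorithm's prediction is then close on average to $f_{t-1}(\mathbf x_t)$, which does not use $r_{t-1}$. Call a learner *blind* if $y_t$ depends only on $\mathbf x_0,\dots,\mathbf x_t$ and $r_0,\dots,r_{t-2}$. The construction of Sec. 2.3 makes a blind learner perfectly stable using the parity bit alone.

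**Theorem 4.3** *The optimal factor among blind learners with no regret on* `BE` *is $1/(1-\gamma^2)$.*

**Proof** Put $\eta_t=e_t-\gamma e_{t-1}=\theta\xi_t$, and define $\eta^*$ from $e^*$ in the same way. By Eq. 5, $\mathtt{BE}(y)=\|\eta\|^2+O(1)$.

*Upper bound.* Predict $y_t=\gamma y_{t-1}+N_t$ with $N_t\in[-2,2]$, so that $\eta_t=N_t-(v_t-\gamma v_{t-1})$. Let $\phi_t=(\mathbf x_t,\mathbf x_{t-1},y_t,y_{t-1})$, which is bounded, and let $S_t=\sum_{s=0}^t\eta_s\phi_s$.

Replacing $r_{t-1},r_t,\dots$ by zero changes $\eta_s$ by at most $\gamma^{t-1-s}$ for $s<t$. A blind learner therefore knows a vector $\tilde S$ within $O(1)$ of $S_{t-1}$. Choose $N_t$ by the root rule on $[-2,2]$ for $p(N_t)=\tilde S\cdot\phi_t$. Then $|S_t|^2\le|S_{t-1}|^2+O(1)$, so $|S_T|=O(\sqrt T)$.

Both $\eta_t-\eta^*_t$ and $e_t-e^*_t$ are fixed linear functions of $\phi_t$. The first fact gives $\|\eta\|^2-\|\eta^*\|^2\le2\langle\eta,\eta-\eta^*\rangle=O(\sqrt T)$. The second, with Eq. 7, gives

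$$\theta\|e\|^2\le2\langle\eta,e^*\rangle-\|\eta\|^2+O(\sqrt T)\le\|e^*\|^2+O(\sqrt T).$$

*Lower bound.* Let $v_0,v_1,\dots$ be independent and uniform on $\{\pm\sigma\}$, where $\sigma=(1-\gamma)/2$, and set $r_t=v_t-\gamma v_{t+1}$. Let $x_0=0$ and $x_t=\gamma(x_{t-1}-v_{t-1})$. For a blind learner, $v_t$ is independent of everything predicted up to step $t$.

For $t\ge1$ the comparator $w=1$ has $\eta^*_t=-v_t$. With $D=y-x$, the learner has $\eta_t=-v_t+D_t-\gamma D_{t-1}$. No regret thus forces $\mathbb E\sum_{t\le T}(D_t-\gamma D_{t-1})^2=o(T)$, and hence $\mathbb E\|D\|^2=o(T)$. The learner's average `PE` tends to $\lim\mathbb E(x_t-v_t)^2=\sigma^2/\theta$, whereas $w=0$ pays $\sigma^2$. ∎

## 5 MULTI-STEP BELLMAN ERRORS

One-step agreement is only one form of consistency. We now return to unrestricted learners and treat general time-invariant quadratic criteria. Constants in $O(\cdot)$ may depend on $\gamma$, $|\mathbf w|$ and the filters involved, but not on the stream or on $T$.

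### 5.1 ERROR CRITERIA

A *filter* is a real power series $Q(z)=\sum_{j\ge0}q_jz^j$ with radius of convergence greater than one. It acts on bounded sequences by $(Qs)_t=\sum_jq_js_{t-j}$. Let $\tilde Q=(Q-Q(\gamma))/(z-\gamma)$, which is also a filter. Since $(z-\gamma)v=zr$,

$$Qv=Q(\gamma)\,v+z\tilde Qr.\tag{13}$$

The last term is known to the learner at each step.

A *criterion* is a function $a=|G|^2$ on the unit circle, where the filter $G$ has no zero in the closed unit disc. Its error is

$$J_a(y)=\|G(y-v)\|^2 .$$

Criteria are exactly the positive, even, real-analytic functions on the circle, since $G$ can be recovered up to sign from the Fourier series of $\log a$. In particular, positive combinations of criteria are criteria.

Let $F=\sum_iF_iz^i$ be a filter and $s$ a bounded sequence. Expand $\|Fs\|^2$ and shift time by $\min(i,j)$ in the $(i,j)$ term. This gives

$$\|Fs\|^2=\langle s,Qs\rangle+O(1),\qquad Q=\sum_{i,j}F_iF_jz^{|i-j|}.\tag{14}$$

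Here $Q$ is the unique filter whose real part on the circle is $|F|^2$. Consequently $J_a$ is linear in $a$, up to $O(1)$. The same expansion shows that applying $G$ backward in time changes $J_a$ by only $O(1)$. Up to $O(1)$, criteria therefore include:

- `PE`, with $G=1$.
- The $k$-step Bellman error $\sum_t\big(y_t-\sum_{j<k}\gamma^jr_{t+j}-\gamma^ky_{t+k}\big)^2$, with $G=1-\gamma^kz^k$.
- The $\lambda$-return error $\sum_t\big(\sum_{j\ge0}(\gamma\lambda)^j(e_{t+j}-\gamma e_{t+j+1})\big)^2$, with $G=\frac{1-\gamma z}{1-\gamma\lambda z}$.

For $z=e^{i\omega}$ let $P_s=(1-s^2)/|1-sz|^2$ be the Poisson kernel, whose Fourier coefficients are $s^{|k|}$. Put $dP=P_\gamma\,d\omega/2\pi$, and define the geometric mean

$$M(a)=\exp\int\log a\,dP=G(\gamma)^2 .$$

The second equality holds because $\log|G|$ is harmonic.

### 5.2 ACHIEVABLE FACTORS

**Lemma 5.1** *For every filter $K$ with $K(\gamma)=1$ there is a learner such that, for every criterion $a$, every stream and every $\mathbf w$,*

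$$J_a(y)\le\frac{\int a|K|^2\,dP}{M(a)}\,J_a(\mathbf w)+O(\sqrt T).$$

**Proof** Apply Lemma 3.2 to the bounded, $\ell^2$-valued features

$$\phi_t=\Big(\tfrac1{j+1}(\mathbf x_{t-j},\,u_{t-j},\,r_{t-j-1})\Big)_{j\ge0}.$$

Then $|S_T|=O(\sqrt T)$. Let $Q$ be a filter and let $s$ be either $u$ or $y^*$. By Eq. 13,

$$Q(s-v)-Q(\gamma)\xi=Qs-z\tilde Qr-Q(\gamma)u .$$

Filter coefficients decay geometrically, so at time $t$ the right side is a fixed bounded linear functional of $\phi_t$. Hence

$$\langle\xi,Q(s-v)\rangle=Q(\gamma)\|\xi\|^2+O(\sqrt T).\tag{15}$$

The learner predicts $y=Ku-z\tilde Kr$. By Eq. 13 its error is $K\xi$. Use Eq. 14 with $F=GK$, then Eq. 15 with $s=u$, and then Poisson's formula $Q(\gamma)=\int\operatorname{Re}Q\,dP$. We get

$$J_a(y)=\Big(\int a|K|^2\,dP\Big)\|\xi\|^2+O(\sqrt T).$$

For the comparator, Eq. 15 with $Q=G$ and $s=y^*$ gives

$$J_a(\mathbf w)\ge2G(\gamma)\langle\xi,Ge^*\rangle-G(\gamma)^2\|\xi\|^2=M(a)\|\xi\|^2+O(\sqrt T).$$

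The last two displays prove the lemma. ∎

**Theorem 5.2** *Let $a_1,\dots,a_m$ be criteria and let $c_1,\dots,c_m>0$. The following are equivalent.*

1. *In every dimension $n$, some learner satisfies $J_{a_i}(y)\le c_iJ_{a_i}(\mathbf w)+o(T)$ for all $i$, all streams and all $\mathbf w$.*
2. *For all $\beta_1,\dots,\beta_m\ge0$, not all zero,*

$$M\Big(\sum_i\beta_ia_i\Big)\le\sum_i\beta_ic_iM(a_i).\tag{16}$$

**Proof** Assume Eq. 16, and put $\bar a_i=a_i/(c_iM(a_i))$. Let $\bar a=|\bar G|^2$ maximize $M$ over the convex hull of the $\bar a_i$. Then $M(\bar a)\le1$. The derivative of $\log M$ at $\bar a$ toward $\bar a_i$ is nonpositive, so $\int(\bar a_i/\bar a)\,dP\le1$. The filter $K=\bar G(\gamma)/\bar G$ has $|K|^2=M(\bar a)/\bar a$. Therefore $\int a_i|K|^2\,dP\le c_iM(a_i)$ for every $i$, and Lemma 5.1 supplies the learner.

For the converse, let the rewards be independent and uniform on $\{\pm(1-\gamma)\}$. Write $a_i=|G_i|^2$ and $K_i=G_i(\gamma)/G_i$. Let the $i$-th coordinate of $\mathbf x_t$ be a small constant multiple of $-(z\tilde K_ir)_t$, and let $\mathbf w_i$ select that coordinate and undo the scaling. By Eq. 13 the error of $\mathbf w_i$ is $-K_iv$, so

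$$J_{a_i}(\mathbf w_i)=M(a_i)\|v\|^2 .$$

For any learner and any criterion $a=|G|^2$, Eq. 13 gives $G(y-v)=(Gy-z\tilde Gr)-G(\gamma)v$. At time $t$ the bracket is independent of $v_t$, which has mean zero. Thus $\mathbb EJ_a(y)\ge M(a)\,\mathbb E\|v\|^2$. Taking $a=\sum_i\beta_ia_i$ and using statement 1,

$$M(a)\,\mathbb E\|v\|^2\le\sum_i\beta_i\,\mathbb EJ_{a_i}(y)+O(1)\le\sum_i\beta_ic_iM(a_i)\,\mathbb E\|v\|^2+o(T).$$

Since $\mathbb E\|v\|^2$ grows linearly in $T$, Eq. 16 follows. ∎

### 5.3 ALL LAGS AT ONCE

**Theorem 5.3** *Let $c=4/(4-\gamma^2)$. One learner satisfies $J_a(y)\le c\,J_a(\mathbf w)+O(\sqrt T)$ for* `PE`*, for every $k$-step Bellman error, and for every $\lambda$-return error with $0\le\lambda\le1$. No smaller constant is possible, even for* `PE` *and* `BE` *alone.*

**Proof** Put $g=\gamma^2$ and $\rho=\gamma/(2-g)$. We use Lemma 5.1 with $K=(1-\gamma\rho)/(1-\rho z)$, which gives the rule

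$$y_t=\rho(y_{t-1}-r_{t-1})+(1-\gamma\rho)u_t .$$

On the unit circle,

$$\gamma|1-\rho z|^2=\rho|1-\gamma z|^2+(\gamma-\rho)(1-\gamma\rho).\tag{17}$$

Divide by $|1-\rho z|^2|1-\gamma z|^2$ and substitute

$$\gamma-\rho=\rho\theta,\qquad 1-\gamma\rho=\frac{2\theta}{2-g},\qquad 1-\rho^2=\frac{\theta(4-g)}{(2-g)^2}.$$

This yields $|K|^2P_\gamma=2P_\gamma-(2-c)P_\rho$. Integrating shows that the factor for `PE` is $c$.

For $a=|1-\gamma^kz^k|^2$ we have $M(a)=(1-g^k)^2$. The Fourier coefficients of the Poisson kernels give

$$\int a|K|^2\,dP=c\big[1-(3-g)g^k+g^k(2-g)^{1-k}\big].$$

This is at most $cM(a)$ exactly when $(1+\theta)^{1-k}\le\theta+g^k$. Jensen's inequality with weights $\theta$ and $g$ gives

$$\theta+g\cdot g^{k-1}\ge(\theta+g^2)^{k-1}=(1-\theta+\theta^2)^{k-1}\ge(1+\theta)^{1-k},$$

with equality throughout at $k=1$.

For the $\lambda$-return error put $\mu=\gamma\lambda$, so that $M(a)=\theta^2/(1-\gamma\mu)^2$. Since $\int P_\mu P_\rho\,d\omega/2\pi=(1+\mu\rho)/(1-\mu\rho)$, the factor is

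$$c\,\frac{(1-\gamma\mu)^2(1+\mu\rho)}{(1-\mu^2)(1-\mu\rho)}.$$

The denominator exceeds the numerator by $\rho\theta\mu(\gamma-\mu)(2/\gamma-\mu)\ge0$. This completes the upper bound.

For optimality, let $a_1=1$ and $a_2=|1-\gamma z|^2$. By Eq. 17, the criterion $a=|1-\rho z|^2$ equals $\beta_1a_1+\beta_2a_2$ with $\beta_1,\beta_2>0$. The function $a|K|^2$ is the constant $M(a)$, and the factors computed above for $a_1$ and $a_2$ both equal $c$. Hence

$$M(a)=\int a|K|^2\,dP=c\big(\beta_1M(a_1)+\beta_2M(a_2)\big).$$

Eq. 16 therefore fails whenever $c_1=c_2<c$. ∎

## 6 CONCLUSION

The squared horizon in predictive guarantees for Bellman residual learning comes from keeping the predictors inside the comparison class. No regret on the Bellman error costs exactly a factor $1+\gamma^2$ in accuracy, and a linear-time algorithm attains this on every stream. For several quadratic criteria, an inequality between geometric means decides which factors are achievable together. Accuracy and consistency at all lags can be had within the common factor $4/(4-\gamma^2)$.

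## 7 DISCUSSION

Our learners produce predictions along the observed stream. They do not return a single function in the comparison class, and Theorem 2.1 shows that predicting with such functions would bring back the horizon. The learner of Sec. 5 stores its whole history, and we have not shown that its additive term is uniform in $k$. All the constants rely on squared errors and a fixed discount. We leave other losses, state-dependent discounts and an empirical comparison with `RG` to future work.
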